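# Near-Optimal Agnostic Learning of Sparse Halfspaces under Every Product Distribution via Pairwise Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We study agnostic learning of halfspaces when the features are independent but otherwise arbitrary. Their laws are unknown and may be discrete, heavily biased, or without any moments. Polynomial regression applies in this generality, but its running time is exponential in a power of $1/\epsilon$. Fully polynomial algorithms with near-optimal error are known for special distributions, including Gaussians and, very recently, the uniform hypercube. We propose to merge random blocks of features in pairs, using one two-dimensional regression per merge. For every product distribution, this achieves error $O(\mathrm{opt}\cdot\log^7(1/\mathrm{opt}))+\epsilon$ in time $\mathrm{poly}(d,1/\epsilon)$. Combined with marginal screening, it competes with all $s$-sparse halfspaces from $s\log d\cdot\mathrm{poly}(1/\epsilon)$ examples. The guarantee extends to thresholds of monotone additive functions and, under absolute loss, to single-index models with any bounded monotone link.

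## 1 Introduction

Learning a halfspace from noisy labels is a basic problem in statistics and learning theory. In the agnostic model, we observe independent copies of a pair $(X,Y)\in\mathbb R^d\times\{0,1\}$, and nothing is assumed about how $Y$ depends on $X$. We measure a classifier $h$ by $\mathrm{err}(h)=\mathbb P(h(X)\ne Y)$ and compare it with the halfspaces

$$f(x)=\mathbf 1\{\langle\theta,x\rangle>\theta_0\}.\tag{1}$$

In high-dimensional applications, only a few features may matter. We therefore fix $1\le s\le d$ and define

$$\mathrm{opt}=\inf\{\mathrm{err}(f): f\text{ has the form (1) with }\|\theta\|_0\le s\}.\tag{2}$$

The case $s=d$ is the usual agnostic problem. When $s\ll d$, we also want the sample size to grow only logarithmically in $d$.

Error $\mathrm{opt}+\epsilon$ in time $\mathrm{poly}(d,1/\epsilon)$ is impossible under lattice hardness assumptions, even for Gaussian features (Diakonikolas et al., 2023). The natural target is thus error nearly proportional to $\mathrm{opt}$. This paper asks whether independence of the features alone suffices to reach that target. Independence provides neither tail bounds nor anti-concentration. It allows, for example, a mixture of rare binary indicators, lattice-valued measurements and Cauchy variables, with weights on exponentially different scales. We show that it nevertheless suffices.

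### 1.1 Literature Review

Kalai et al. (2008) introduce $L^1$ polynomial regression for agnostic learning. Blais et al. (2010) extend it to arbitrary product distributions and obtain error $\mathrm{opt}+\epsilon$ in time $d^{O(1/\epsilon^4)}$. For homogeneous halfspaces under isotropic log-concave distributions, Awasthi et al. (2017) obtain $O(\mathrm{opt})+\epsilon$ in fully polynomial time, and Zhang (2018) gives an attribute-efficient version.

Discrete distributions have proved harder. On the uniform hypercube, De et al. (2014) give a quasi-polynomial algorithm that reconstructs a halfspace from its Chow parameters. Chandrasekaran et al. (2025) give the first fully polynomial algorithm, with error $O(\mathrm{opt}^{1/25})+\epsilon$, and ask whether the result extends to other activations. The closest work to ours is the recent preprint arXiv:2612.31815, which reaches $\widetilde O(\mathrm{opt})+\epsilon$ on the uniform hypercube. Here $\widetilde O$ hides powers of $\log(1/\mathrm{opt})$. To our knowledge, no such guarantee was known for general product distributions, even when $s=d$. Table 1 collects these results.

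**Table 1.** Agnostic learning of halfspaces.

| Paper | Feature distribution | Error | Time |
|---|---|---|---|
| Blais et al. (2010) | any product | $\mathrm{opt}+\epsilon$ | $d^{O(1/\epsilon^4)}$ |
| Awasthi et al. (2017) | isotropic log-concave | $O(\mathrm{opt})+\epsilon$ | $\mathrm{poly}(d,1/\epsilon)$ |
| De et al. (2014) | uniform hypercube | $2^{-\Omega(\log^{1/3}(1/\mathrm{opt}))}+\epsilon$ | $\mathrm{poly}(d)\,2^{O(\log^3(1/\epsilon))}$ |
| Chandrasekaran et al. (2025) | uniform hypercube | $O(\mathrm{opt}^{1/25})+\epsilon$ | $\mathrm{poly}(d,1/\epsilon)$ |
| arXiv:2612.31815 | uniform hypercube | $\widetilde O(\mathrm{opt})+\epsilon$ | $\mathrm{poly}(d,1/\epsilon)$ |
| **This paper** | **any product** | $\widetilde O(\mathrm{opt})+\epsilon$ | $\mathrm{poly}(d,1/\epsilon)$ |

Several of our ingredients have earlier sources. Layered pairwise regression goes back to Ivakhnenko (1971), and Mansour and McAllester (2002) merge states that have similar label averages. The ordering of partial sums that we exploit underlies the monotone branching programs of Meka and Zuckerman (2013). Reducing a product space to a hypercube by resampling appears in Blais et al. (2010). Applying Khintchine's inequality to threshold functions is due to Gotsman and Linial (1994). Our Lemma 2 is an $L^1$ form of the level-one inequality (see O'Donnell, 2014), and our screening step is a version of the one in Fan et al. (2011).

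### 1.2 Major Contributions

Our algorithm never estimates the weights $\theta$. It divides the features into random blocks and summarizes each block by one number, which we call its score. In each epoch, it pairs the blocks at random and regresses the label on each pair of scores. The fitted values become the scores of the merged blocks.

The difficulty is that every merge discards information, and label noise causes the wrong information to be discarded. A direct analysis loses a constant factor per epoch. Over $\Theta(\log(1/\epsilon))$ epochs, this multiplies $\mathrm{opt}$ by a power of $1/\epsilon$.

We avoid this loss with two inequalities valid on every product space. The first bounds all the information lost about a threshold function by the first-order part of the residual (Lemma 3). The second shows that randomly pairing $2k$ blocks moves only about a $k^{-1/2}$ fraction of a residual into its first-order part (Lemma 4). Both lose only logarithmic factors. Together they keep the first-order residual within a constant factor of its initial bound until polylogarithmically many blocks remain. The direct analysis is affordable from then on.

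The following corollary of Theorem 2 states our main result.

**Corollary 1.** *Suppose that the coordinates of $X$ are independent, and let $\epsilon,\delta\in(0,1/2)$. There is an algorithm that, given $s,\epsilon,\delta$ and $s\log(2d)\cdot\mathrm{poly}(1/\epsilon)\cdot\log(1/\delta)$ examples, runs in time $\mathrm{poly}(d,1/\epsilon,\log(1/\delta))$ and returns $\widehat h$ such that, with probability at least $1-\delta$,*

$$\mathrm{err}(\widehat h)\le C\,\mathrm{opt}\cdot\log^7(1/\mathrm{opt})+\epsilon .$$

*The constant $C$ and the polynomials are universal.*

**Notations.** The symbols $\mathbb E$, $\mathbb P$ and the $L^p$ norms $\|\cdot\|_p$ refer to a fresh example, with everything computed by the algorithm held fixed. The symbol $\mathbf E$ denotes expectation over the training data and the algorithm's randomness. We write $|v|_2$ for the Euclidean norm and $\|u\|_*=\|u-\mathbb Eu\|_1$. The relation $\lesssim$ hides an absolute constant. For $T\subseteq[d]$ and a partition $\mathcal B$ of $[d]$, possibly with empty blocks, let

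$$P_Tu=\mathbb E[u\mid X_T]-\mathbb Eu,\qquad P_{\mathcal B}=\sum_{T\in\mathcal B}P_T,\qquad P=\sum_{j=1}^dP_{\{j\}}.$$

Finally, let $\Phi(t)=t\,(7+\log(1/t))^7$ and $\Phi(0)=0$. On $[0,1]$ this function is increasing and concave, hence subadditive.

**Paper Organization.** Section 2 describes the algorithms, Section 3 states their guarantees, and Section 4 concludes. The appendices contain all proofs.

## 2 Methodologies

Section 2.1 presents the Merge algorithm, which turns estimates of one-dimensional effects into a classifier. Section 2.2 presents Sparse-Merge, which first computes these estimates. Both take an accuracy parameter $\alpha\in\{1/4,1/8,\dots\}$. They compete with a class larger than (1).

**Definition 1 (Additive threshold function).** An *additive threshold function* has the form $f(x)=\mathbf 1\{\sum_jg_j(x_j)>\theta_0\}$ with measurable $g_j:\mathbb R\to\mathbb R$. The class $\mathcal H_s$ consists of those for which every $g_j$ is monotone, in either direction, and at most $s$ of the $g_j$ are nonzero.

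### 2.1 Merge Algorithm

For an additive threshold function $f$ and a block $T$, define

$$F_T(x_T)=\sum_{j\in T}g_j(x_j),\qquad G_T(x_T)=\mathbb E f(x_T,X_{T^c}).$$

If $F_T(z)\ge F_T(z')$, then $f(z,\cdot)\ge f(z',\cdot)$ everywhere. Consequently,

$$\mathbb E|f(z,X_{T^c})-f(z',X_{T^c})|=|G_T(z)-G_T(z')|.$$

Two settings of a block with similar conditional label means are therefore nearly interchangeable. This motivates using an estimated conditional label mean as the score of a block.

We write $\lfloor t\rfloor_\gamma=\gamma\lfloor t/\gamma\rfloor$. Blocks are regarded as nodes of a binary tree, so two blocks may be distinct even when they are equal as sets.

> **Algorithm 1: Merge**
>
> **Input:** functions $b_1,\dots,b_d:\mathbb R\to\mathbb R$ and accuracy $\alpha$.
>
> 1. Set $m=\alpha^{-2}$, $L=\log_2m$, $m_\ell=m/2^\ell$, $\gamma=\alpha^3$ and $n_0=\gamma^{-6}$.
> 2. Form $\mathcal B_0$ by assigning each $j\in[d]$ independently and uniformly to one of $m$ blocks. For $T\in\mathcal B_0$, set $a_T(x_T)=\lfloor\sum_{j\in T}b_j(x_j)\rfloor_\gamma$.
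> 3. For epochs $\ell=1,\dots,L$:
>    - List the blocks of $\mathcal B_{\ell-1}$ as $T_i,U_i$ with $i\in\mathbb Z/m_\ell\mathbb Z$. Draw a uniform shift $\omega$, and let $\mathcal B_\ell$ consist of the blocks $T_i\cup U_{i+\omega}$.
>    - Draw $n_0$ fresh examples.
>    - For each new block $T$ with children $T',T''$, let $\widehat y_T(x_T)$ be the average label of those fresh examples that agree with $x$ on both $a_{T'}$ and $a_{T''}$. Use $0$ if there are none. Set $a_T=\lfloor\widehat y_T\rfloor_\gamma$.
>
> **Output:** $\widehat h=\mathbf 1\{a_{\rm root}>1/2\}$, where root is the single block of $\mathcal B_L$.

Each score computed in Step 3 is stored as a table with at most $n_0$ entries.

### 2.2 Sparse-Merge Algorithm

Merge needs $\sum_jb_j$ to approximate $Pf$ up to an additive constant. We estimate each one-dimensional effect by a histogram whose bins become finer toward both tails, because a feature may matter only through rare values. We then keep the features with the largest estimated effects. We keep $s/\alpha^2$ of them so that noise cannot displace important features.

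> **Algorithm 2: Sparse-Merge**
>
> **Input:** sparsity $s$, accuracy $\alpha$, and sample sizes $n_1,n_2$.
>
> 1. Draw $n_1$ examples. Let $r_1=1$ and $r_{i+1}=\lceil(1+\alpha^2)r_i\rceil$. For each feature, take as cut points its $r_i$-th smallest and $r_i$-th largest observed values, for all $r_i\le n_1$. Its bins are the cut points, as singletons, and the open intervals into which they divide $\mathbb R$.
> 2. Draw $n_2$ fresh examples. Let $\widehat u_j(x_j)$ be their average label in the bin of $x_j$, or $0$ if that bin is empty. Let $\widehat w_j^2$ be the variance of $\widehat u_j$ under their empirical distribution.
> 3. Let $\widehat S$ contain the $\min\{d,s/\alpha^2\}$ features with the largest $\widehat w_j$. Set $b_j=\widehat u_j$ for $j\in\widehat S$ and $b_j=0$ otherwise.
>
> **Output:** the result of Algorithm 1 on $b_1,\dots,b_d$.

## 3 Theoretical Results

We state the assumptions in Section 3.1 and analyze the two algorithms in Sections 3.2 and 3.3.

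### 3.1 Assumptions

**Assumption 1.**

- (A1) *(Sampling)*: The examples are independent copies of $(X,Y)$.
- (A2) *(Product marginal)*: The coordinates of $X$ are mutually independent.

The marginal laws need not be known or identical. The label noise may depend on all $d$ features, including those that the best halfspace ignores. We impose no margin condition and no bound on the weights.

### 3.2 Error Analysis of Merge

**Theorem 1.** *Let Assumption 1 hold, let $f$ be any additive threshold function, and let $b_1,\dots,b_d$ be fixed bounded measurable functions. Put $\eta=\mathrm{err}(f)$ and $\zeta=\|Pf-\sum_jb_j(X_j)\|_*$. Algorithm 1 uses $2\alpha^{-18}\log_2(1/\alpha)$ examples, and for every $p\ge2$,*

$$\mathbf E\,\mathrm{err}(\widehat h)\lesssim p^6(\zeta+\alpha)+p^7(\eta+e^{-p}).$$

The parameter $p$ appears only in the analysis, so the algorithm need not know the noise level. The number of examples does not depend on $d$. Appendix A gives the proof.

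### 3.3 Error Analysis of Sparse-Merge

Let $\mathrm{opt}_s=\inf_{f\in\mathcal H_s}\mathrm{err}(f)$. Since $\mathcal H_s$ contains the $s$-sparse halfspaces, including the two constants, we have $\mathrm{opt}_s\le\mathrm{opt}\le1/2$.

**Theorem 2.** *For suitable absolute constants $C_1,C_2$, let*

$$n_1=\lceil C_1s\alpha^{-2}\log(s/\alpha)\rceil,\qquad n_2=\lceil C_2s\alpha^{-6}\log(d/\alpha)\rceil .$$

*Under Assumption 1, Algorithm 2 satisfies*

$$\mathbf E\,\mathrm{err}(\widehat h)\lesssim\Phi(\mathrm{opt}_s)+\Phi(\alpha).$$

*It uses $n\lesssim s\alpha^{-6}\log(d/\alpha)+\alpha^{-18}\log(1/\alpha)$ examples and $O(n(d+\alpha^{-2})\log n)$ arithmetic operations and comparisons.*

Applying Theorem 2 to the level sets of a real response gives a regression guarantee. It answers the question of Chandrasekaran et al. (2025) in the case of bounded monotone activations and absolute loss.

**Corollary 2.** *Let Assumption 1 hold with $Y\in[0,1]$. Let $\mathrm{opt}^{\rm reg}_s$ be the infimum of $\mathbb E|Y-u(\sum_jg_j(X_j))|$ over nondecreasing $u:\mathbb R\to[0,1]$ and $g_j$ as in $\mathcal H_s$. Then $1/\alpha$ runs of Algorithm 2 on the same $n$ examples produce a predictor $\widehat r$ with*

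$$\mathbf E\|Y-\widehat r(X)\|_1\lesssim\Phi(\mathrm{opt}^{\rm reg}_s)+\Phi(\alpha).$$

Appendix B proves Theorem 2 and both corollaries.

## 4 Conclusion

Independence of the features suffices to learn sparse halfspaces agnostically in fully polynomial time, with near-optimal error and a sample size logarithmic in the dimension. Our classifier is a tree of tables rather than a halfspace, and our noise model corrupts labels but not features. We have not optimized the powers of $1/\epsilon$ or $\log(1/\mathrm{opt})$. Whether error $O(\mathrm{opt})+\epsilon$ is attainable in fully polynomial time under every product distribution remains open.

## References

- Agrawal, R. (2020). Finite-sample concentration of the multinomial in relative entropy. *IEEE Transactions on Information Theory*.
- arXiv:2612.31815 (2026). *Near-Optimal Robust Learning of Halfspaces over the Hypercube*.
- Awasthi, P., Balcan, M.-F. and Long, P. (2017). The power of localization for efficiently learning linear separators with noise. *Journal of the ACM*.
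- Blais, E., O'Donnell, R. and Wimmer, K. (2010). Polynomial regression under arbitrary product distributions. *Machine Learning*.
- Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*.
- Chandrasekaran, G., Klivans, A., Stavropoulos, K. and Vasilyan, A. (2025). A fully polynomial-time algorithm for robustly learning halfspaces over the hypercube. arXiv:2511.07244.
- De, A., Diakonikolas, I., Feldman, V. and Servedio, R. (2014). Nearly optimal solutions for the Chow parameters problem and low-weight approximation of halfspaces. *Journal of the ACM*.
- Diakonikolas, I., Kane, D. and Ren, L. (2023). Near-optimal cryptographic hardness of agnostically learning halfspaces and ReLU regression under Gaussian marginals. *ICML*.
- Fan, J., Feng, Y. and Song, R. (2011). Nonparametric independence screening in sparse ultra-high-dimensional additive models. *Journal of the American Statistical Association*.
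- Gotsman, C. and Linial, N. (1994). Spectral properties of threshold functions. *Combinatorica*.
- Ivakhnenko, A. (1971). Polynomial theory of complex systems. *IEEE Transactions on Systems, Man, and Cybernetics*.
- Kalai, A., Klivans, A., Mansour, Y. and Servedio, R. (2008). Agnostically learning halfspaces. *SIAM Journal on Computing*.
- Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.
- Mansour, Y. and McAllester, D. (2002). Boosting using branching programs. *Journal of Computer and System Sciences*.
- Meka, R. and Zuckerman, D. (2013). Pseudorandom generators for polynomial threshold functions. *SIAM Journal on Computing*.
- O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.
- Zhang, C. (2018). Efficient active learning of sparse halfspaces. *COLT*.

# Appendix

## A Proof of Theorem 1

Standard facts are collected in Appendix E. We may assume $\zeta\le1$, since otherwise the bound is trivial. Put

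$$\xi=f(X)-Y,\qquad \Lambda=\zeta+\alpha+p(\eta+e^{-p}).$$

Let $\mathcal F_\ell$ be the $\sigma$-field generated by the scores $a_T(X_T)$, $T\in\mathcal B_\ell$. We track the residual and the size of its first-order part,

$$R_\ell=f-\mathbb E[Y\mid\mathcal F_\ell],\qquad \Pi_\ell=\|P_{\mathcal B_\ell}R_\ell\|_1 .$$

Note that $|R_\ell|\le1$. For a block $T$ with children $T',T''$, let $\mathcal G_T=\sigma(a_{T'},a_{T''})$ and $e_T=a_T-\mathbb E[Y\mid\mathcal G_T]$. Independence of the blocks gives, for $T\in\mathcal B_\ell$,

$$P_TR_\ell=P_Tf-\mathbb E[Y\mid a_T]+\mathbb EY,\qquad P_TR_{\ell-1}=P_Tf-\mathbb E[Y\mid\mathcal G_T]+\mathbb EY,\tag{3}$$

where the second identity is for $\ell\ge1$.

The proof has five steps. We first bound the initial and statistical errors, and then control $\|R_\ell\|_1$ by $\Pi_\ell$. Next we treat the early and late epochs separately. Finally we combine the bounds.

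**Step 1. Bound the initial and statistical errors.**

**Lemma 1.** *For every $\ell\ge1$ and every block $T$ of $\mathcal B_\ell$, we have $\mathbf E\|e_T\|_1\le8\gamma$.*

**Lemma 2.** *If $|R|\le1$, then $\|P_{\mathcal B}R\|_1\lesssim p(\|R\|_1+e^{-p})$ for every partition $\mathcal B$.*

Let $f=\sum_Af_A$ be the Hoeffding decomposition (Lemma 7). A nonempty set $A$ lies in a single block of $\mathcal B_0$ with probability $m^{1-|A|}$. Hence

$$\mathbf E\|(P_{\mathcal B_0}-P)f\|_2^2=\sum_{|A|\ge2}m^{1-|A|}\|f_A\|_2^2\le\alpha^2 .$$

Let $v=P_{\mathcal B_0}f-\sum_{T\in\mathcal B_0}a_T$. The total rounding error lies in $[0,m\gamma]=[0,\alpha]$, so $\mathbf E\|v\|_*\le\zeta+2\alpha$. By (3),

$$P_{\mathcal B_0}R_0=v-\mathbb E[v\mid\mathcal F_0]+\mathbb E[P_{\mathcal B_0}\xi\mid\mathcal F_0].$$

Thus $\Pi_0\le2\|v\|_*+\|P_{\mathcal B_0}\xi\|_1$, and Lemma 2 gives

$$\mathbf E\,\Pi_0\lesssim\Lambda.\tag{4}$$

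**Step 2. Control the residual by its first-order part.** Fix $\ell$, and let $X'$ be a conditionally independent copy of $X$ given $\mathcal F_\ell$. The pairs $(X_T,X'_T)$, $T\in\mathcal B_\ell$, are independent. Each is exchangeable and satisfies $a_T(X_T)=a_T(X_T')$. Define

$$D_T=G_T(X_T)-G_T(X'_T),\qquad D=(D_T)_{T\in\mathcal B_\ell}.$$

**Lemma 3.** *We have $\mathbb P(f(X)\ne f(X'))\le8\sqrt p\;\mathbb E|D|_2+2e^{-p}$.*

By (3), $\sum_TD_T=(P_{\mathcal B_\ell}R_\ell)(X)-(P_{\mathcal B_\ell}R_\ell)(X')$. The $D_T$ are independent and centered, so Lemma 8(b) yields

$$\mathbb E|D|_2\le6\Pi_\ell.\tag{5}$$

Write $\bar f=\mathbb E[f\mid\mathcal F_\ell]$. Since $f$ is binary, $\|f-\bar f\|_1=2\mathbb E[\bar f(1-\bar f)]=\mathbb P(f(X)\ne f(X'))$. Moreover $R_\ell=f-\bar f+\mathbb E[\xi\mid\mathcal F_\ell]$. Therefore

$$\|R_\ell\|_1\le48\sqrt p\,\Pi_\ell+2e^{-p}+\eta.\tag{6}$$

**Step 3. Bound the growth in the early epochs.**

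**Lemma 4.** *Let $\mathcal B$ have blocks $T_i,U_i$, $i\in\mathbb Z/k\mathbb Z$, and let $\mathcal B^\omega$ have blocks $T_i\cup U_{i+\omega}$. If $|R|\le1$, then*

$$\frac1k\sum_\omega\|(P_{\mathcal B^\omega}-P_{\mathcal B})R\|_1\lesssim\frac{p^{3/2}}{\sqrt k}\,(\|R\|_1+e^{-p}).$$

For $T\in\mathcal B_\ell$, the score $a_T$ is $\mathcal G_T$-measurable. So (3) gives

$$P_T(R_\ell-R_{\ell-1})=\mathbb E[Y\mid\mathcal G_T]-\mathbb E[Y\mid a_T]=\mathbb E[e_T\mid a_T]-e_T.$$

By the triangle inequality,

$$\Pi_\ell\le\Pi_{\ell-1}+\|(P_{\mathcal B_\ell}-P_{\mathcal B_{\ell-1}})R_{\ell-1}\|_1+2\sum_{T\in\mathcal B_\ell}\|e_T\|_1 .$$

The function $R_{\ell-1}$ is determined before the shift of epoch $\ell$ is drawn. Lemma 4, inequality (6) and Lemma 1 thus give, for an absolute constant $C$,

$$\mathbf E\,\Pi_\ell\le\Big(1+\frac{Cp^2}{\sqrt{m_\ell}}\Big)\mathbf E\,\Pi_{\ell-1}+\frac{Cp^{3/2}}{\sqrt{m_\ell}}(\eta+e^{-p})+16m_\ell\gamma.\tag{7}$$

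Let $\ell_0$ be the last epoch with $m_\ell\ge p^4$, or $0$ if there is none. Then $\ell_0<L$ and $m_{\ell_0}<2p^4$. We also have

$$\sum_{\ell=1}^{\ell_0}m_\ell^{-1/2}\le4p^{-2},\qquad\sum_{\ell=1}^Lm_\ell\gamma\le\alpha.$$

The product of the growth factors in (7) over $\ell\le\ell_0$ is therefore at most $e^{4C}$. Iterating from (4), we obtain

$$\mathbf E\,\Pi_{\ell_0}\lesssim\Lambda.\tag{8}$$

**Step 4. Bound the growth in the late epochs.** Let $\Gamma_\ell=\sum_{T\in\mathcal B_\ell}\|D_T\|_1$. Cauchy–Schwarz, (5) and (8) give

$$\mathbf E\,\Gamma_{\ell_0}\lesssim\sqrt{m_{\ell_0}}\,\Lambda.\tag{9}$$

Consider $T\in\mathcal B_\ell$ with children $T',T''$, and let $X'$ be the copy from Step 2 at level $\ell-1$. The difference

$$G_T(X_{T'},X_{T''})-G_T(X'_{T'},X_{T''})$$

is nonnegative when $F_{T'}(X_{T'})\ge F_{T'}(X'_{T'})$ and nonpositive otherwise. Its conditional mean given $(X_{T'},X'_{T'})$ is $D_{T'}$. Its $L^1$ norm is therefore $\|D_{T'}\|_1$. The same argument applies when we next replace $X_{T''}$ by $X'_{T''}$. By Jensen's inequality,

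$$\|G_T-\mathbb E[G_T\mid\mathcal G_T]\|_1\le\|G_T(X_T)-G_T(X'_T)\|_1\le\|D_{T'}\|_1+\|D_{T''}\|_1.\tag{10}$$

Now decompose

$$G_T-a_T-\mathbb E\xi=\big(G_T-\mathbb E[G_T\mid\mathcal G_T]\big)+\mathbb E[P_T\xi\mid\mathcal G_T]-e_T.\tag{11}$$

Resampling at level $\ell$ preserves $a_T$. Hence $\|D_T\|_1$ is at most twice the $L^1$ norm of (11). Summing over $T$ and using (10),

$$\Gamma_\ell\le2\Gamma_{\ell-1}+2\sum_{T\in\mathcal B_\ell}\|P_T\xi\|_1+2\sum_{T\in\mathcal B_\ell}\|e_T\|_1 .$$

Cauchy–Schwarz and Lemmas 8(b) and 2 give $\sum_T\|P_T\xi\|_1\le3\sqrt{m_\ell}\,\|P_{\mathcal B_\ell}\xi\|_1\lesssim\sqrt{m_\ell}\,\Lambda$. Lemma 1 gives $\mathbf E\sum_T\|e_T\|_1\le8\alpha$. Multiplying by $m_\ell=m_{\ell-1}/2$, we get

$$m_\ell\,\mathbf E\,\Gamma_\ell\le m_{\ell-1}\,\mathbf E\,\Gamma_{\ell-1}+Cm_\ell^{3/2}\Lambda .$$

Summing over $\ell_0<\ell<L$ and using (9) yields

$$\mathbf E\,\Gamma_{L-1}\lesssim m_{\ell_0}^{3/2}\Lambda\lesssim p^6\Lambda.\tag{12}$$

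**Step 5. Combine the bounds.** At the root, $G_{\rm root}=f$. By (10),

$$\|f-a_{\rm root}\|_1\le\Gamma_{L-1}+\eta+\|e_{\rm root}\|_1.$$

Whenever $\widehat h\ne f$, we have $|f-a_{\rm root}|\ge1/2$. So $\mathrm{err}(\widehat h)\le\eta+2\|f-a_{\rm root}\|_1$. Inequality (12) and Lemma 1 now give $\mathbf E\,\mathrm{err}(\widehat h)\lesssim p^6\Lambda$, as claimed. ∎

## B Proof of Theorem 2

Fix $f\in\mathcal H_s$ depending only on a set $S$ of at most $s$ features, and let $\eta=\mathrm{err}(f)$. Let $B_j$ denote the bin containing $X_j$. Define

$$u_j=\mathbb E[Y\mid B_j],\qquad w_j^2=\mathrm{Var}(u_j),\qquad \bar P_jv=\mathbb E[v\mid B_j]-\mathbb Ev .$$

The next two lemmas control the binning error and the sampling error.

**Lemma 5.** *With probability at least $1-\alpha$, we have $\sum_{j\in S}\|P_{\{j\}}f-\bar P_jf\|_2^2\le4\alpha^2$.*

**Lemma 6.** *Let $\rho=\alpha^2/\sqrt s$. With probability at least $1-\alpha$, every $j\in[d]$ satisfies $\|\widehat u_j-u_j\|_2\le4\rho$ and $|\widehat w_j-w_j|\le5\rho$.*

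Assume that both events hold. Lemma 7 gives $\sum_jw_j^2\le1/4$. If $j\notin\widehat S$, then $|\widehat S|=s/\alpha^2$ and

$$w_j\le\min_{i\in\widehat S}w_i+10\rho\le\frac{\alpha}{2\sqrt s}+10\rho\le\frac{3\alpha}{\sqrt s}.$$

For $j\notin S$ we have $P_{\{j\}}f=\bar P_jf=0$. Up to an additive constant, it follows that

$$Pf-\sum_jb_j=\sum_{j\in S}(P_{\{j\}}-\bar P_j)f+\sum_{j\in S\setminus\widehat S}\bar P_jY+\sum_{j\in\widehat S}(u_j-\widehat u_j)+\sum_{j\in S\cup\widehat S}\bar P_j(f-Y).$$

Each of the first three sums has independent terms. Their standard deviations are at most $2\alpha$, $3\alpha$ and $4\alpha$, respectively. The last sum is the conditional expectation of $P(f-Y)$ given $(B_j)_{j\in S\cup\widehat S}$, so Lemma 2 bounds its $L^1$ norm. Thus $\zeta\lesssim\alpha+p(\eta+e^{-p})$.

Apply Theorem 1 conditionally on the first $n_1+n_2$ examples, and add $2\alpha$ for the failure of the two events. This gives

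$$\mathbf E\,\mathrm{err}(\widehat h)\lesssim p^7(\eta+\alpha+e^{-p}).$$

The algorithm does not depend on $f$, so we may replace $\eta$ by $\mathrm{opt}_s$. Taking $p=7+\log(1/(\mathrm{opt}_s+\alpha))$ and using subadditivity of $\Phi$ proves the error bound.

Sorting, binning and screening take $O(dn\log n)$ operations. Evaluating all scores on one example and updating the tables takes $O((d+m)\log n)$ operations. This proves the running time bound. ∎

**Proof of Corollary 1.** Choose $\alpha$ to be a power of $1/2$ of order $\epsilon/\log^7(1/\epsilon)$, small enough that $\mathbf E\,\mathrm{err}(\widehat h)\le C\Phi(\mathrm{opt})+\epsilon/4$. By Markov's inequality, a run has error at most twice this bound with probability at least $1/2$. Among $\lceil\log_2(2/\delta)\rceil$ independent runs, at least one does so with probability at least $1-\delta/2$.

By Hoeffding's inequality, $O(\epsilon^{-2}\log(1/\delta))$ further examples estimate all their errors within $\epsilon/4$, with probability at least $1-\delta/2$. Return the classifier with the smallest estimate. Finally, $\Phi(\mathrm{opt})\lesssim\mathrm{opt}\log^7(1/\mathrm{opt})$ because $\mathrm{opt}\le1/2$. ∎

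**Proof of Corollary 2.** Draw $U$ uniformly from $(0,1)$, and set $t_i=(i-U)\alpha$ for $i\in[1/\alpha]$. Run Algorithm 2 with labels $\mathbf 1\{Y>t_i\}$ to obtain $\widehat h_i$. Let $\widehat r=\alpha\sum_i\widehat h_i$.

Fix a comparator $r=u(\sum_jg_j)$, and let $\eta(t)=\mathbb P(\mathbf 1\{r(X)>t\}\ne\mathbf 1\{Y>t\})$. Then $\int_0^1\eta(t)\,dt=\|Y-r\|_1$. Since $u$ is nondecreasing, $\mathbf 1\{r>t\}$ is a pointwise limit of members of $\mathcal H_s$. The optimal error for the label $\mathbf 1\{Y>t\}$ is therefore at most $\eta(t)$. Also, $|Y-\alpha\sum_i\mathbf 1\{Y>t_i\}|\le\alpha$. Theorem 2 and Jensen's inequality give

$$\mathbf E\|Y-\widehat r\|_1\lesssim\Phi(\alpha)+\int_0^1\Phi(\eta(t))\,dt\le\Phi(\alpha)+\Phi(\|Y-r\|_1).$$

Take the infimum over $r$. ∎

## C Proofs of the Auxiliary Lemmas for Theorem 1

We use the following consequence of Hölder's inequality. If $|R|\le1$, then

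$$|\mathbb E[RQ]|\le\|R\|_1^{1-1/p}\|Q\|_p\le e\,(\|R\|_1+e^{-p})\,\|Q\|_p.\tag{13}$$

The second inequality follows by distinguishing whether $\|R\|_1\ge e^{-p}$.

### C.1 Proof of Lemma 1

Condition on everything that precedes the examples of epoch $\ell$. Call each value of the pair $(a_{T'},a_{T''})$ a cell. We claim that at most $25\gamma^{-4}$ cells carry probability at least $1-2\gamma$.

For $\ell\ge2$ this is immediate, because the two scores lie in $\gamma\mathbb Z\cap[0,1]$. For $\ell=1$, Jensen's inequality gives

$$\Big\|\sum_{j\in T'}b_j\Big\|_*\le\Big\|\sum_{j=1}^db_j\Big\|_*\le\zeta+\|Pf\|_2\le2.$$

With probability at least $1-\gamma$, the sum over $T'$ is thus within $2/\gamma$ of its mean. On this event $a_{T'}$ takes at most $5\gamma^{-2}$ values. The same holds for $T''$, which proves the claim.

A cell of probability $\pi>0$ receives $N\sim\mathrm{Bin}(n_0,\pi)$ examples. Given $N$, its estimate has mean squared error at most $1/(N+1)$, including when $N=0$. The expectation of $1/(N+1)$ is at most $1/(n_0\pi)$. Summing over the cells in the claim and applying Cauchy–Schwarz, we obtain

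$$\mathbf E\|\widehat y_T-\mathbb E[Y\mid\mathcal G_T]\|_1\le\sqrt{25\gamma^{-4}/n_0}+2\gamma=7\gamma.$$

Rounding adds at most $\gamma$. ∎

### C.2 Proof of Lemma 2

Let $\chi=\mathrm{sign}(P_{\mathcal B}R)$. Since $P_{\mathcal B}$ is self-adjoint, $\|P_{\mathcal B}R\|_1=\mathbb E[R\,P_{\mathcal B}\chi]$. The variables $P_T\chi$ are independent, centered and bounded by $2$. The sum $V=\sum_T(P_T\chi)^2$ has mean at most $1$. Lemma 8 gives

$$\|P_{\mathcal B}\chi\|_p\le2\sqrt p\,\|V\|_{p/2}^{1/2}\lesssim p.$$

Now apply (13). ∎

### C.3 Proof of Lemma 3

Let $v_T=F_T(X_T)-F_T(X_T')$. Draw independent uniform signs $\sigma_T$. Let $X^\sigma_T$ equal $X_T$ if $\sigma_T=1$ and $X'_T$ otherwise. By exchangeability, $(X^\sigma,X^{-\sigma})$ has the law of $(X,X')$.

Condition on $(X,X')$. Then

$$f(X^\sigma)=\mathbf 1\{W>t\},\qquad W=\sum_T\sigma_Tv_T,\qquad t=2\theta_0-\sum_T\big(F_T(X_T)+F_T(X_T')\big).$$

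Let $c_T=\mathbb E_\sigma[\sigma_Tf(X^\sigma)]$. Monotonicity in $\sigma_T$ gives $|c_T|=\mathrm{sign}(v_T)c_T$.

The event $E=\{f(X^\sigma)\ne f(X^{-\sigma})\}$ equals $\{-|W|\le t<|W|\}$. Its indicator is a nondecreasing function of $|W|$, so it is nonnegatively correlated with $|W|$. Using the symmetry $\sigma\mapsto-\sigma$ and Lemma 8(a),

$$\sum_T|c_T||v_T|=\mathbb E_\sigma[Wf(X^\sigma)]=\tfrac12\mathbb E_\sigma[|W|\mathbf 1_E]\ge\frac{|v|_2}{2\sqrt2}\,\mathbb P_\sigma(E).\tag{14}$$

If $v=0$, then $E$ is empty.

We next replace $|v_T|/|v|_2$ by a weight $\psi_T\in[0,1]$ that depends on $v_T$ alone. There are two cases.

- If $\sum_T\mathbb P(v_T\ne0)\le8p$, set $\psi_T=\mathbf 1\{v_T\ne0\}$. Then $|v_T|\le\psi_T|v|_2$ always.
- Otherwise, continuity provides a deterministic $\lambda>0$ with $\sum_T\mathbb E\min\{1,v_T^2/\lambda^2\}=8p$. Set $\psi_T=\min\{1,|v_T|/\lambda\}$. By Lemma 8(c), $|\psi|_2^2>4p$ except with probability $e^{-p}$. On that event $|v|_2\ge\lambda$, so $|v_T|\le\psi_T|v|_2$ for all $T$.

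In both cases $\mathbb E|\psi|_2^2\le8p$, and (14) implies

$$\mathbb P(f(X)\ne f(X'))\le e^{-p}+2\sqrt2\sum_T\mathbb E[|c_T|\psi_T].$$

The vector $X^\sigma_{T^c}$ has the law of $X_{T^c}$ and is independent of $(X_T,X'_T,\sigma_T)$. Hence $\mathbb E[c_T\mid X_T,X'_T]=D_T/2$. Both $\mathrm{sign}(v_T)$ and $\psi_T$ are functions of $(X_T,X_T')$, so $\mathbb E[|c_T|\psi_T]\le\frac12\mathbb E[|D_T|\psi_T]$. Cauchy–Schwarz now gives

$$\mathbb P(f(X)\ne f(X'))\le e^{-p}+\sqrt2\,\mathbb E\big[|D|_2\,|\psi|_2\big].\tag{15}$$

Let $V=|\psi|_2^2$. Lemma 8(c) gives $\mathbb Ee^V\le e^{14p}$. Since $V\le e^{V/2}$, we get $\mathbb E[V\mathbf 1\{V>32p\}]\le e^{-16p}\,\mathbb Ee^V\le e^{-2p}$. By Lemma 7,

$$\mathbb E|D|_2^2=2\sum_T\mathbb E\,\mathrm{Var}(G_T\mid a_T)\le2\,\mathrm{Var}(f)\le\tfrac12.$$

Split according to whether $V\le32p$, and use Cauchy–Schwarz on the complementary event. This gives

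$$\mathbb E\big[|D|_2|\psi|_2\big]\le\sqrt{32p}\;\mathbb E|D|_2+e^{-p}/\sqrt2.$$

Substituting into (15) proves the lemma. ∎

### C.4 Proof of Lemma 4

Let $Q_{ij}=P_{T_i\cup U_j}-P_{T_i}-P_{U_j}$. This is the projection onto the Hoeffding components indexed by subsets of $T_i\cup U_j$ that meet both blocks. The $Q_{ij}$ are therefore mutually orthogonal projections, and $P_{\mathcal B^\omega}-P_{\mathcal B}=\sum_iQ_{i,i+\omega}$.

Define

$$\chi_\omega=\mathrm{sign}\big((P_{\mathcal B^\omega}-P_{\mathcal B})R\big),\qquad\kappa_{ij}=Q_{ij}\chi_{j-i},\qquad K=\sum_{i,j}\kappa_{ij}.$$

Self-adjointness gives

$$\sum_\omega\|(P_{\mathcal B^\omega}-P_{\mathcal B})R\|_1=\mathbb E[RK].\tag{16}$$

Each $\kappa_{ij}$ is a function of $(X_{T_i},X_{U_j})$. It is bounded by $4$ and has mean zero in either argument when the other is fixed.

Apply Lemma 8(b) conditionally on the $U$-blocks, and then conditionally on the $T$-blocks and the first set of signs. Then apply Lemma 8(a) with degree two. We obtain

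$$\|K\|_p\le4\Big\|\sum_{i,j}\sigma_i\sigma'_j\kappa_{ij}\Big\|_p\le4p\,\Big\|\sum_{i,j}\kappa_{ij}^2\Big\|_{p/2}^{1/2}.$$

For each $\omega$, the terms of $V_\omega=\sum_i\kappa_{i,i+\omega}^2$ are independent and lie in $[0,16]$. Orthogonality gives $\mathbb EV_\omega\le\|\chi_\omega\|_2^2\le1$. So $\|V_\omega\|_{p/2}\lesssim p$ by Lemma 8(c).

The triangle inequality over $\omega$ yields $\|\sum_{i,j}\kappa_{ij}^2\|_{p/2}\lesssim pk$, and hence $\|K\|_p\lesssim p^{3/2}\sqrt k$. Combine this with (13) and (16), and divide by $k$. ∎

## D Proofs of the Auxiliary Lemmas for Theorem 2

### D.1 Proof of Lemma 5

Fix $j\in S$. Let $\mu$ be the law of $X_j$, and let $\widehat\mu$ be its empirical law on the first $n_1$ examples. For an open bin $I$, let $I^-$ and $I^+$ be the parts of $\mathbb R$ to its left and right.

Suppose that $I$ contains an observation. Let $r_i$ be the largest selected rank whose order statistic lies in $I^-$. All observations in $I$ have ranks strictly between $r_i$ and $r_{i+1}$, so there are at most $\alpha^2r_i$ of them. The same argument applies from the right. Thus every open bin satisfies

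$$\widehat\mu(I)\le\alpha^2\min\{\widehat\mu(I^-),\widehat\mu(I^+)\}.$$

Apply Lemma 9 with failure probability $\alpha/s$ to each $j\in S$. For large enough $C_1$, its additive term is at most $\alpha^2/s$. With probability at least $1-\alpha$, all open bins of all $j\in S$ then satisfy

$$\mu(I)\le4\alpha^2\min\{\mu(I^-),\mu(I^+)\}+2\alpha^2/s\le1/2.$$

In particular $\max\{\mu(I^-),\mu(I^+)\}\ge1/4$, which implies

$$\mu(I)\le16\alpha^2\mu(I^-)\mu(I^+)+2\alpha^2/s.\tag{17}$$

The function $G=G_{\{j\}}$ is monotone with values in $[0,1]$. By symmetry, assume that it is nondecreasing. For any $[0,1]$-valued variable $Z$,

$$\mathrm{Var}(Z)=2\iint_{0\le a<b\le1}\mathbb P(Z\le a)\,\mathbb P(Z>b)\,da\,db.$$

Applying this identity within each bin of positive mass gives

$$\|P_{\{j\}}f-\bar P_jf\|_2^2=2\iint_{0\le a<b\le1}\sum_I\mu(I)\,\mathbb P(G\le a\mid I)\,\mathbb P(G>b\mid I)\,da\,db .$$

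For fixed $a<b$, monotonicity implies that at most one bin contributes. That bin is open, with $G\le a$ on $I^-$ and $G>b$ on $I^+$. Its contribution is at most $\mu(I)/4$. By (17), this is at most

$$4\alpha^2\,\mathbb P(G\le a)\,\mathbb P(G>b)+\frac{\alpha^2}{2s}.$$

Integration yields $\|P_{\{j\}}f-\bar P_jf\|_2^2\le4\alpha^2\mathrm{Var}(G)+\alpha^2/(2s)$. Sum over $j\in S$ and use $\sum_j\mathrm{Var}(G_{\{j\}})\le1/4$. ∎

### D.2 Proof of Lemma 6

Condition on the bins. Each feature has at most $N\lesssim\alpha^{-2}\log(s/\alpha)$ of them. Fix $j$, and let $q$ and $\widehat q$ be the true and empirical laws of $(B_j,Y)$. By Lemma 10 with $t=n_2/2$,

$$|\sqrt{\widehat q}-\sqrt q|_2^2\le\mathrm{KL}(\widehat q\,\|\,q)\le\rho^2$$

except with probability $4^Ne^{-n_2\rho^2/2}$. This is at most $\alpha/d$ for large enough $C_2$. Take a union bound over $j$.

For a bin $I$, let $\pi_I$ be its probability and $u_I$ its mean label, chosen arbitrarily in $[0,1]$ if $\pi_I=0$. The two entries of $\sqrt q$ belonging to $I$ form the vector $z_I=\sqrt{\pi_I}\,\nu_I$, where $\nu_I=(\sqrt{u_I},\sqrt{1-u_I})$ has unit length. Define the empirical versions in the same way, and put $\Delta_I=|z_I-\widehat z_I|_2$. Then

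$$|\sqrt{\pi_I}-\sqrt{\widehat\pi_I}|\le\Delta_I,\qquad\sqrt{\pi_I}\,|u_I-\widehat u_I|\le2\sqrt{\pi_I}\,|\nu_I-\widehat\nu_I|_2\le4\Delta_I.$$

Since $\sum_I\Delta_I^2\le\rho^2$, the first assertion follows.

For every $c\in[0,1]$, the same bounds show that the vectors $(\sqrt{\pi_I}(u_I-c))_I$ and $(\sqrt{\widehat\pi_I}(\widehat u_I-c))_I$ are within distance $5\rho$. Their minimal norms over $c$ are $w_j$ and $\widehat w_j$, which proves the second assertion. ∎

## E Other Auxiliary Lemmas

We record the known results used above. For Lemmas 7 and 8, see O'Donnell (2014) and Ledoux and Talagrand (1991); Lemma 8(c) is the standard Chernoff bound.

**Lemma 7 (Hoeffding decomposition).** *Under (A2), every square-integrable $u(X)$ is an orthogonal sum $\sum_{A\subseteq[d]}u_A(X_A)$ with $\mathbb E[u\mid X_T]=\sum_{A\subseteq T}u_A$. Consequently, $P_{\mathcal B}$ is an orthogonal projection, and $\sum_{T\in\mathcal B}\|P_Tu\|_2^2\le\mathrm{Var}(u)$ for every square-integrable $u(X,Y)$.*

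**Lemma 8 (Moment inequalities).** *Let $Z_i$ be finitely many independent variables, let $\sigma_i$ be uniform signs independent of each other and of the $Z_i$, and let $p\ge2$.*

*(a) (Khintchine, Bonami.) We have $\mathbb E|\sum_ic_i\sigma_i|\ge|c|_2/\sqrt2$. Every polynomial $Q$ of degree $r$ in the signs satisfies $\|Q\|_p\le p^{r/2}\|Q\|_2$.*

*(b) (Symmetrization.) If the $Z_i$ are centered and $q\ge1$, then $\frac12\|\sum Z_i\|_q\le\|\sum\sigma_iZ_i\|_q\le2\|\sum Z_i\|_q$. With (a), this gives $\mathbb E(\sum Z_i^2)^{1/2}\le3\|\sum Z_i\|_1$.*

*(c) (Chernoff.) If $Z_i\in[0,1]$ and $V=\sum Z_i$ has mean $v$, then $\mathbb Ee^V\le e^{(e-1)v}$ and $\mathbb P(V\le v/2)\le e^{-v/8}$. In particular, $\|V\|_p\lesssim p$ when $v\le1$.*

**Lemma 9 (Relative deviations; see Boucheron et al., 2005).** *Let $\widehat\mu$ be the empirical law of $n\ge2$ independent draws from a law $\mu$ on $\mathbb R$. With probability at least $1-\delta$, every interval $J$ satisfies $\mu(J)\le2\widehat\mu(J)+t$ and $\widehat\mu(J)\le2\mu(J)+t$, where $t=C\log(n/\delta)/n$ and $C$ is absolute.*

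**Lemma 10 (Agrawal, 2020).** *Let $\widehat q$ be the empirical law of $n$ independent draws from a law $q$ on $k$ points. For $0\le t<n$,*

$$\mathbf E\exp\big(t\,\mathrm{KL}(\widehat q\,\|\,q)\big)\le(1-t/n)^{-(k-1)}.$$
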